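# Which Decision Problems Can Share a Forecast? A Characterization of U-Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A U-calibrated forecaster gives low regret to every agent who best responds to its forecasts. With finitely many outcomes, one forecaster is known to be nearly minimax optimal for every proper loss. We ask which families of agents can share a forecast on a general outcome space.

Suppose that the loss of each action, as a function of the outcome, lies in a convex symmetric class $\mathcal F$. We prove that regret $T^{1-\Omega(1)}$ is achievable for all such agents **if and only if** there are a probability measure $\mu$ and constants $C,\theta>0$ with $\|f\|_\infty\le C\|f\|_{L^1(\mu)}^\theta$ on $\mathcal F$. For the Sobolev ball $W^{s,p}([0,1]^d)$ we determine the exact exponent of the regret, $\max\{1/2,\,1-s/d+1/p\}$. One forecaster without parameters attains all these exponents, and also has logarithmic regret for losses such as the continuous ranked probability score. Two impossibility results follow. For continuous outcomes, simultaneous optimality for every proper loss fails by a polynomial factor in $T$. For large finite outcome spaces, requiring forecasts to lie in the simplex can raise the regret from $O(\sqrt T)$ to $\Omega(T/\log^2T)$.

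## 1 Introduction

A public forecast is most useful when people can act on it without running learning algorithms of their own. U-calibration (Kleinberg et al., 2023) makes this goal precise. In round $t=1,\dots,T$, a forecaster announces a distribution $P_t$ on an outcome space $\mathcal Y$ and then observes $y_t\in\mathcal Y$. An agent who best responds to $P_t$ pays a proper loss $\ell(P_t,y_t)$. The forecaster does not know $\ell$, and wants to control

$$
\mathrm{Reg}_\ell=\mathbb E\sum_{t=1}^T\ell(P_t,y_t)-\inf_P\sum_{t=1}^T\ell(P,y_t).
$$

For $K$ outcomes, the optimal guarantee over bounded proper losses is $\Theta(\sqrt{KT})$ (Luo et al., 2024). Frongillo et al. (2026a) combined $\tilde O(\sqrt T)$ regret for all these losses with logarithmic regret for the smooth ones, and asked whether one forecaster can be optimal for every loss. Dewasurendra (2026) sharpened their dependence on $K$. Frongillo et al. (2026b) then came within a factor $O(K\log T)$ of the minimax regret of every proper loss.

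The general guarantees above become vacuous as $K$ grows, so they do not cover a forecast of a temperature or a demand vector. For such outcomes the agents must be restricted. One might require, for instance, that each action's loss be Lipschitz in the outcome, or have bounded kernel norm. For a single known agent, sequential complexities characterize what can be learned (Rakhlin et al., 2015). To our knowledge there is no counterpart for unknown agents. *Which classes of decision problems can be served by one forecast, and at what rate?*

### 1.1 Our Contributions

We characterize the classes that admit a polynomial rate. Let $\mathcal F$ be a convex symmetric class of functions on $\mathcal Y$, as defined in Section 2. Let $U_T(\mathcal F)$ be the best regret that one forecaster can guarantee to all agents whose actions have losses in $\mathcal F$.

**Theorem 1 (Informal version of Theorem 4).** *The following are equivalent.*

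- *$U_T(\mathcal F)=O(T^{1-a})$ for some $a>0$.*
- *For some probability measure $\mu$ and some $C,\theta>0$, every $f\in\mathcal F$ satisfies $\|f\|_\infty\le C\|f\|_{L^1(\mu)}^\theta$.*
- *Functions in $\mathcal F$ are stably determined, to uniform accuracy $\varepsilon$, by their values at $\mathrm{poly}(1/\varepsilon)$ fixed points.*

The bounds behind this theorem have three further consequences.

- **Exact exponents from one forecaster.** For the Sobolev ball $W^{s,p}([0,1]^d)$ with $\alpha=s-d/p>0$, the rate is $\Theta(\sqrt T)$ if $\alpha>d/2$, and $\tilde\Theta(T^{1-\alpha/d})$ otherwise (Theorem 6). One forecaster attains all these rates. In particular, for outcomes in $[0,1]$ it gives $O(\sqrt T)$ regret to every Lipschitz agent, and $O(\log T)$ regret for the continuous ranked probability score (CRPS).

- **No forecaster is optimal for every loss.** Every loss in $W^{2,2}([0,1]^3)$ has minimax regret $O(\sqrt T)$. Yet every forecaster suffers regret $T^{5/6-o(1)}$, for infinitely many $T$, on some fixed loss in this class. The question of Frongillo et al. (2026a) therefore has a negative answer for continuous outcomes.

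- **No projection onto the simplex preserves regret.** Frongillo et al. (2026a) introduced self-concordant noise because they did not know whether a single projection could work for all losses. We exhibit agents for whom signed forecasts give regret $10\sqrt T$, while all probability forecasts give $\Omega(T/\log^2T)$ (Theorem 2).

Our forecaster randomly reweights past outcomes. A new outcome can change its law completely, so the usual bound on the total variation between consecutive forecasts is useless. We instead write the new outcome as a sum of *signed* combinations of old ones, at several scales, and use convexity to charge each scale separately.

### 1.2 Related Work

**U-calibration and downstream regret.** Algorithm 1 is a variant of the Bayesian bootstrap forecaster of Dewasurendra (2026), with smooth weights in place of exponential ones. Lemma 7 adapts the telescoping argument of that paper. Guarantees for vector outcomes (Roth and Shi, 2024; Rivkin et al., 2026) concern losses that are affine in finitely many statistics. Gopalan et al. (2024) and Lu et al. (2025) treat nonlinear losses through low-dimensional approximations. Fishelson and Mohri (2026) obtain Euclidean calibration error $O(T/\log T)$ in every dimension. Sublinear regret can thus survive when the conditions of Theorem 1 fail.

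**Oracle-efficient learning.** Perturbing the leader with fictitious outcomes is known to work given a small separator set (Syrgkanis et al., 2016) or a related structure (Dudík et al., 2020). The third condition of Theorem 1 is a real-valued condition of this kind. We show that it is also necessary, for arbitrary forecasters. Our lower bound uses a chain of hidden actions. This idea goes back to Nemirovski and Yudin (1983), and appears in the oracle lower bounds of Hazan and Koren (2016) and Weibel et al. (2026).

**Eluder dimension.** Our simultaneous guarantee uses the eluder dimension of Russo and Van Roy (2013), and we borrow their counting and determinant arguments. Grant and Leslie (2020) bound this dimension for smooth functions on an interval.

## 2 Setting and Preliminaries

Let $\mathcal Y$ be a compact metric space, possibly finite, and let $\Delta(\mathcal Y)$ be its set of Borel probability measures. The forecaster may randomize and may know $T$. The outcomes are chosen obliviously. We write $\langle f,x\rangle=\int f\,dx$ and let $\delta_y$ denote the point mass at $y$.

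**Classes.** A *class* is a convex set $\mathcal F$ of continuous functions $\mathcal Y\to[-1,1]$ such that $\mathcal F=-\mathcal F$ and $1\in\mathcal F$. It defines the seminorm $\|x\|_{\mathcal F}=\sup_{f\in\mathcal F}\langle f,x\rangle$ on signed measures.

**Proper losses.** For a measurable loss $\ell$, write $\ell_P=\ell(P,\cdot)$. The loss is *proper* if $\langle\ell_P,P\rangle\le\langle\ell_Q,P\rangle$ for all $P,Q\in\Delta(\mathcal Y)$. The empirical distribution is then an optimal comparator. Let $\mathcal L(\mathcal F)$ be the set of proper losses with $\ell_P\in\mathcal F$ for all $P$, and put

$$
U_T(\mathcal F)=\inf_{\text{forecaster}}\ \sup_{\ell\in\mathcal L(\mathcal F)}\ \sup_{y_1,\dots,y_T}\mathrm{Reg}_\ell .
$$

An agent with finitely many actions $f_j\in\mathcal F$ defines a member of $\mathcal L(\mathcal F)$, in which $\ell_P$ is the first $f_j$ minimizing $\langle f_j,P\rangle$. Then $\mathrm{Reg}_\ell$ is the agent's regret against its best fixed action.

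We call $\ell$ *$\beta$-Lipschitz in the forecast* if $\|\ell_P-\ell_Q\|_\infty\le\beta\|P-Q\|_{\mathrm{TV}}$. For example, the CRPS $\ell(P,y)=\int_0^1(P[0,u]-\mathbf 1\{y\le u\})^2\,du$ has $\beta=2$.

**Two measures of complexity.** The *design error* of $\mathcal F$ is

$$
r_N(\mathcal F)=\inf_{z_1,\dots,z_N\in\mathcal Y}\ \sup\Big\{\|f\|_\infty:\ f\in\mathcal F,\ \sum_{i=1}^Nf(z_i)^2\le1\Big\}.
$$

This is the modulus that governs pointwise estimation from $N$ noisy evaluations (Donoho, 1994), optimized over the design.

The *eluder dimension* $\dim_{\mathcal F}(\varepsilon)$ is the maximal length of a sequence $y_1,\dots,y_n$ for which there are $f_1,\dots,f_n\in\mathcal F$ with $f_i(y_i)>\varepsilon$ and $\sum_{j<i}f_i(y_j)^2\le\varepsilon^2$. We call such a sequence *$\varepsilon$-eluding*.

**The minimax theorem.** We use the following form (Fan, 1953). If $A$ is compact and convex, $B$ is convex, and $\phi:A\times B\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_A\inf_B\phi=\inf_B\max_A\phi$.

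## 3 Warm-up with sparse losses

Let $\mathcal Y=[K]$, and let $\mathcal F_K$ be the convex hull of the constants $\pm1$ and the signed indicators $\pm\mathbf 1_{\{i\}}$. A *signed forecast* is a vector in $\mathbb R^K$ whose entries sum to one. Agents best respond to it just as they would to a distribution. Throughout the paper, $L=\lceil\log_2T\rceil+1$.

**Theorem 2.** *For every $K$, there is a signed forecaster that gives regret at most $10\sqrt T$ to every agent with finitely many actions in $\mathcal F_K$. If $K\ge128L^2T$, then every probability forecaster gives regret at least $T/(5L^2)$ to some such agent.*

Hence any rule that turns signed forecasts into distributions must raise some agent's regret to nearly linear. This holds even if the rule is randomized and uses the history.

### 3.1 A lower bound for all probability forecasters

The only property of indicators that we need is that a random one is large somewhere, while being small in expectation at every fixed point. We prove the lower bound in that generality.

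**Proposition 3.** *Let $(g,z)$ be a random element of $\mathcal F\times\mathcal Y$ taking finitely many values, and let $\varepsilon>0$. Suppose that $g(z)=\varepsilon$ always, and that*

$$
\mathbb E|g(y)|\le\gamma:=\frac{\varepsilon}{128L^2T}\qquad\text{for every }y\in\mathcal Y.
$$

*Then, for every forecaster, some agent with $T+1$ actions in $\mathcal F$ has regret at least $\varepsilon T/(5L^2)$ on some outcome sequence.*

*Proof.* Let $n=2^{L-1}$, so that $T\le n<2T$. The set $[n]$ has fewer than $4T$ dyadic intervals, and each point lies in exactly $L$ of them. Draw an independent copy $(g_I,z_I)$ of $(g,z)$ for each dyadic interval $I$.

*The instance.* Independently for each $t$, choose $J_t$ uniformly among the dyadic intervals containing $t$, and set $y_t=z_{J_t}$. For $j\le T$, let $\Pi_j$ be a partition of $\{j,\dots,n\}$ into at most $L$ dyadic intervals. Let $\Pi_{T+1}=\emptyset$. The actions are

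$$
f_j=\frac{G_j+j\eta}{2L},\qquad\text{where}\quad G_j=\sum_{I\in\Pi_j}g_I,\quad \eta=\frac{\varepsilon}{8LT}.
$$

They belong to $\mathcal F$, since $G_j/L$ and the constant $j\eta/L$ do. Let $j_t$ be the agent's response to $P_t$.

*The agent usually chooses $j_t\le t$.* The pairs indexed by intervals $I\subseteq\{t,\dots,n\}$ are independent of $P_t$. Condition on $P_t$, and let $V$ be a sum of $L$ independent copies of $|\langle g,P_t\rangle|$. Then $\mathbb EV\le L\gamma$, and $V$ stochastically dominates $|\langle G_j,P_t\rangle|$ for each $j\ge t$. Consider the event that

$$
|\langle G_t,P_t\rangle|<\frac\eta2
\qquad\text{and}\qquad
|\langle G_{t+k},P_t\rangle|<\frac{k\eta}2\quad(1\le k\le T+1-t).
$$

It fails with probability at most

$$
\Pr[V\ge\eta/2]+\sum_{k\ge1}\Pr[V\ge k\eta/2]\le\frac{4\,\mathbb EV}{\eta}\le\frac14 .
$$

On this event, action $t$ is strictly preferred to every later action. Thus $\Pr[j_t\le t]\ge3/4$.

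*These actions are costly.* If $j\le t$, exactly one interval of $\Pi_j$ contains $t$. If $j>t$, none does. Since $J_t$ is independent of $j_t$ and the pairs taken together,

$$
\begin{aligned}
\mathbb E\,G_{j_t}(y_t)
&=\frac1L\,\mathbb E\sum_{J\ni t}\sum_{I\in\Pi_{j_t}}g_I(z_J)\\
&\ge\frac\varepsilon L\Pr[j_t\le t]-\frac1L\sum_{J\ni t}\sum_{I\ne J}\mathbb E|g_I(z_J)|
\ \ge\ \frac{3\varepsilon}{4L}-4T\gamma\ \ge\ \frac{23\varepsilon}{32L}.
\end{aligned}
$$

The offsets $j\eta$ are nonnegative, $G_{T+1}=0$, and $(T+1)\eta\le\varepsilon/(4L)$. The expected regret against action $T+1$ is therefore at least

$$
\frac{T}{2L}\Big(\frac{23}{32}-\frac14\Big)\frac\varepsilon L\ \ge\ \frac{\varepsilon T}{5L^2}.
$$

Some realization of the actions and outcomes attains this bound. ∎

For the second claim of Theorem 2, take $z$ uniform on $[K]$, $g=\mathbf 1_{\{z\}}$ and $\varepsilon=1$.

### 3.2 Achieving $O(\sqrt T)$ regret with signed forecasts

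Draw $W$ uniformly from $[0,\sqrt T]^K$, and independently draw $M$ uniformly from $[\sqrt T,2\sqrt T]$. Put

$$
Z=W+\frac{M-\sum_iW_i}{K}\,\mathbf 1 .
$$

In round $t$, forecast $Z+\sum_{\tau<t}\delta_{y_\tau}$, divided by its total mass $M+t-1$. Let $f^{(t)}$ be the agent's response.

We have $\|Z\|_{\mathcal F_K}=\max\{M,\|Z\|_\infty\}\le3\sqrt T$. The Be-the-Leader lemma (Kalai and Vempala, 2005) then gives, for every action $f$,

$$
\sum_t\big(f^{(t+1)}(y_t)-f(y_t)\big)\le\langle f-f^{(1)},Z\rangle\le6\sqrt T.
$$

Adding $\delta_i$ to $Z$ is the same as increasing both $W_i$ and $M$ by one. This changes the law of $(W,M)$ by at most $2/\sqrt T$ in total variation. Hence $\mathbb E[f^{(t)}(y_t)-f^{(t+1)}(y_t)]\le4/\sqrt T$. Summing over $t$ completes the proof of Theorem 2. ∎

## 4 General setting

The obstruction in Proposition 3 is that the forecaster cannot place mass where the agent's actions differ. We now show that, for polynomial rates, this is the only obstruction.

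> **Algorithm 1: Bootstrap with smooth weights**
>
> **Input:** design points $z_1,\dots,z_N\in\mathcal Y$, where $N=0$ is allowed.
>
> **For** $t=1,2,\dots$:
>
> 1. Let $(u_i)_{i<N+t}$ be the list $z_1,\dots,z_N,y_1,\dots,y_{t-1}$.
> 2. Draw independent weights $\xi_i$ with density $\sin^2(\pi x/2)$ on $[0,2]$.
> 3. Set $X_t=\sum_i\xi_i\delta_{u_i}$ and predict $P_t=X_t/X_t(\mathcal Y)$. If the list is empty, predict a fixed distribution.

**Theorem 4.** *For every class $\mathcal F$, the following are equivalent.*

*(a) $U_T(\mathcal F)=O(T^{1-a})$ for some $a>0$.*

*(b) There are $\mu\in\Delta(\mathcal Y)$, $C<\infty$ and $\theta\in(0,1]$ such that $\|f\|_\infty\le C\|f\|_{L^1(\mu)}^\theta$ for all $f\in\mathcal F$.*

*(c) $r_N(\mathcal F)=O(N^{-b})$ for some $b>0$.*

*More precisely, (a) implies (b) for every $\theta<a/(1+a)$, (b) implies (c) with $b=\theta^2/2$, and (c) implies that Algorithm 1 achieves (a) with $a=b/(1+b)$. In each implication, the new constant depends only on the old constant and the exponents.*

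The constants do not depend on $\mathcal Y$, so the theorem is also informative for large finite outcome spaces.

With $N=0$, the algorithm knows neither the class nor the horizon. The following guarantees therefore hold all at once.

**Theorem 5.** *Run Algorithm 1 with $N=0$, and let $\ell\in\mathcal L(\mathcal F)$ for any class $\mathcal F$.*

*(i) If $\ell$ is $\beta$-Lipschitz in the forecast, then $\mathrm{Reg}_\ell\le2\beta(1+\log T)$.*

*(ii) If $\dim_{\mathcal F}(\varepsilon)\le K\varepsilon^{-\kappa}$ for all $\varepsilon\in[1/T,1]$, where $K\ge1$ and $\kappa\ge0$, then*

$$
\mathrm{Reg}_\ell\le C_\kappa\cdot
\begin{cases}
\sqrt{KT},&\kappa<2,\\
\sqrt{KT}\,\log^2(2T),&\kappa=2,\\
K^{1/\kappa}\,T^{1-1/\kappa},&\kappa>2.
\end{cases}
$$

An eluding sequence cannot repeat a point, so (ii) recovers the rate $O(\sqrt{KT})$ for $K$ outcomes. For continuous outcomes, it matches Proposition 3 on the Sobolev scale. The proof of the next theorem is in Appendix A.

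**Theorem 6.** *Let $\mathcal Y=[0,1]^d$, let $s\ge1$ be an integer, and let $1\le p\le\infty$ satisfy $\alpha:=s-d/p>0$. Let $\mathcal F$ consist of the continuous functions $f$ with $\|f\|_\infty\le1$ whose weak derivatives of order at most $s$ have $L^p$ norm at most one. Then, with constants depending on $s,p,d$,*

$$
U_T(\mathcal F)=
\begin{cases}
\Theta(\sqrt T),&\alpha>d/2,\\
\tilde\Theta(T^{1-\alpha/d}),&\alpha\le d/2,
\end{cases}
$$

*and Algorithm 1 with $N=0$ attains these rates.*

*If $p=2$ and $d/2<s<d$, then every $\ell\in\mathcal L(\mathcal F)$ admits regret $O(\sqrt T)$ when it is known. Nevertheless, for every forecaster there is one loss $\ell\in\mathcal L(\mathcal F)$, independent of $T$, on which its worst-case regret is at least $T^{3/2-s/d-o(1)}$ along an infinite sequence of horizons.*

**The regret decomposition.** Fix $\ell\in\mathcal L(\mathcal F)$. For a signed measure $x$, let

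$$
H(x)=\inf_P\langle\ell_P,x\rangle .
$$

This function is concave and $1$-Lipschitz in $\|\cdot\|_{\mathcal F}$. Properness gives $H(X_t)=\langle\ell_{P_t},X_t\rangle$. For a finitely supported signed measure $v$, define

$$
D_t(v)=\mathbb E\big[H(X_t)+\langle\ell_{P_t},v\rangle-H(X_t+v)\big].
$$

Then $D_t$ is nonnegative, convex and $2$-Lipschitz in $\|\cdot\|_{\mathcal F}$, and $D_t(0)=0$.

**Lemma 7.** *Let $\xi$ be a fresh weight. Algorithm 1 satisfies*

$$
\mathrm{Reg}_\ell\le2N+\sum_{t=1}^T\mathbb E\,D_t(\xi\delta_{y_t}).
$$

*Proof.* The regret depends only on the marginal laws of the $X_t$. We may therefore couple them so that $X_{t+1}=X_t+\xi\delta_{y_t}$, with $\xi$ independent of $X_t$. Since $\mathbb E\xi=1$,

$$
\mathbb E\,\ell(P_t,y_t)=\mathbb EH(X_{t+1})-\mathbb EH(X_t)+\mathbb E\,D_t(\xi\delta_{y_t}).
$$

Sum over $t$. We have $-\mathbb EH(X_1)\le N$. Jensen's inequality gives

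$$
\mathbb EH(X_{T+1})\le H\Big(\sum_i\delta_{z_i}+\sum_t\delta_{y_t}\Big)\le N+H\Big(\sum_t\delta_{y_t}\Big),
$$

and the last term is the comparator's loss. ∎

To bound the sum in Lemma 7, we measure how well the current list controls the next outcome. Put

$$
|f|_t^2=\sum_{i<N+t}f(u_i)^2,\qquad
k_t(\lambda)=\sup_{f\in\mathcal F}\big(f(y_t)-\lambda|f|_t\big),\qquad
A(\lambda)=\sum_{t=1}^Tk_t(\lambda).
$$

For $\lambda\ge0$, the function $k_t$ is nonincreasing and takes values in $[0,1]$.

**Lemma 8 (Stability Term).** *For any $0=\lambda_0<\lambda_1<\dots<\lambda_J$,*

$$
\sum_{t=1}^T\mathbb E\,D_t(\xi\delta_{y_t})\le2A(\lambda_J)+8\pi\Big(\sum_{j=1}^J\sqrt{\lambda_jA(\lambda_{j-1})}\Big)^2 .
$$

We prove this lemma in Section 5, and first derive the theorems from it.

### 4.1 Analysis for the characterization (Theorem 4)

**(c) implies (a).** Choose a design for which $\sum_if(z_i)^2\le1$ implies $\|f\|_\infty\le r$, where $0<r=O(N^{-b})$. Since $\mathcal F$ is closed under scaling by factors in $[0,1]$, every $f\in\mathcal F$ satisfies $\|f\|_\infty\le r\max\{1,|f|_t\}$. Hence $k_t(r)\le r$ for all $t$. Lemmas 7 and 8, with $J=1$ and $\lambda_1=r$, give

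$$
\mathrm{Reg}_\ell\le2N+(2+8\pi)\,rT.
$$

Take $N=\lceil T^{1/(1+b)}\rceil$.

**(a) implies (b).** Suppose that $U_T(\mathcal F)\le C_0T^{1-a}$ for all $T$, where $C_0\ge1$. For $k\ge0$, put

$$
\varepsilon_k=6C_0(k+1)^22^{-ka},\qquad
\gamma_k=\frac{\varepsilon_k}{128(k+1)^22^k}=\frac{3C_0}{64}\,2^{-k(1+a)}.
$$

We claim that there is $\mu_k\in\Delta(\mathcal Y)$ such that

$$
f\in\mathcal F,\ \ \|f\|_\infty\ge\varepsilon_k\quad\Longrightarrow\quad\|f\|_{L^1(\mu_k)}\ge\gamma_k. \tag{1}
$$

This is vacuous if $\varepsilon_k>1$. Otherwise, consider any finitely supported distribution on the nonempty set $\{g\in\mathcal F:\|g\|_\infty=\varepsilon_k\}$. After changing signs, each $g$ takes the value $\varepsilon_k$ at some point $z$. At horizon $T=2^k$ we have $U_T(\mathcal F)<\varepsilon_kT/(5L^2)$, so Proposition 3 forces $\max_y\mathbb E|g(y)|>\gamma_k$.

Apply the minimax theorem to the payoff $\mathbb E\int|g|\,d\mu$, with $\mu$ ranging over the weakly compact set $\Delta(\mathcal Y)$. It gives a measure $\mu_k$ that satisfies (1) when $\|f\|_\infty=\varepsilon_k$. Scaling proves (1) in general.

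Let $\mu=\sum_{k\ge0}\mu_k/((k+1)(k+2))$. Given a nonzero $f\in\mathcal F$, let $k$ be the least index with $\varepsilon_k\le\|f\|_\infty$. Since $\varepsilon_0>1$, we have $k\ge1$, and

$$
\|f\|_\infty<6C_0k^22^{-(k-1)a},\qquad
\|f\|_{L^1(\mu)}\ge\frac{3C_0}{64}\cdot\frac{2^{-k(1+a)}}{(k+1)(k+2)} .
$$

If $\theta(1+a)<a$, the ratio $\|f\|_\infty/\|f\|_{L^1(\mu)}^\theta$ is therefore bounded independently of $k$.

**(b) implies (c).** We first show that (b) by itself bounds the Rademacher complexity of $\mathcal F$. Fix $z_1,\dots,z_N$. Choose any $f_\sigma\in\mathcal F$ for each $\sigma\in\{\pm1\}^N$, and let $g_i=\mathbb E_\sigma[\sigma_if_\sigma]$, where $\sigma$ is uniform. Convexity and symmetry give $g_i\in\mathcal F$. At every point $y$, Bessel's inequality gives

$$
\sum_ig_i(y)^2\le\mathbb E_\sigma f_\sigma(y)^2\le1 .
$$

Thus $\frac1N\sum_i\|g_i\|_{L^1(\mu)}\le N^{-1/2}$. By (b) and the concavity of $x\mapsto x^\theta$,

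$$
\mathbb E_\sigma\frac1N\sum_i\sigma_if_\sigma(z_i)
=\frac1N\sum_ig_i(z_i)
\le\frac CN\sum_i\|g_i\|_{L^1(\mu)}^\theta
\le CN^{-\theta/2}.
$$

The $f_\sigma$ were arbitrary, so $\mathbb E_\sigma\sup_f\frac1N\sum_i\sigma_if(z_i)\le CN^{-\theta/2}$.

Now draw the $z_i$ independently from $\mu$. Symmetrization and the contraction inequality give

$$
\mathbb E\sup_{f\in\mathcal F}\Big(\|f\|_{L^1(\mu)}-\frac1N\sum_i|f(z_i)|\Big)\le2CN^{-\theta/2}.
$$

The supremum is measurable because $C(\mathcal Y)$ is separable. Fix a sample on which it is at most $2CN^{-\theta/2}$. If $\sum_if(z_i)^2\le1$, then $\frac1N\sum_i|f(z_i)|\le N^{-1/2}$, and so $\|f\|_{L^1(\mu)}\le(2C+1)N^{-\theta/2}$. A second application of (b) yields

$$
r_N(\mathcal F)\le C(2C+1)^\theta N^{-\theta^2/2}. \qquad∎
$$

**Example.** Condition (b) is much stronger than learnability for each known loss. Let $\mathcal Y$ be the one-point compactification of $\{1,2,\dots\}$. Let $\mathcal F$ be the convex hull of $\pm1$ and the functions $\pm\mathbf 1_{\{n\}}/\log_2(n+1)$.

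Up to a constant function, each member lies in the unit ball of $\ell_2$. Each known loss therefore admits regret $O(\sqrt T)$ by online gradient descent. The class also has polynomial metric entropy in the uniform norm. Indeed, after the constant is removed, at most $1/\varepsilon$ values exceed $\varepsilon$ in magnitude, and all of them occur at points $n<2^{1/\varepsilon}$. Even so, Proposition 3 applied to the first $128L^2T$ points gives $U_T(\mathcal F)=\Omega(T/\log^3T)$.

### 4.2 Analysis for the simultaneous guarantees (Theorem 5)

**Part (i).** Use the coupling from Lemma 7. Properness gives $\langle\ell_{P_t}-\ell_{P_{t+1}},X_t\rangle\le0$, and so

$$
\mathbb E\,D_t(\xi\delta_{y_t})
=\mathbb E\langle\ell_{P_t}-\ell_{P_{t+1}},X_t+\xi\delta_{y_t}\rangle
\le2\beta\,\mathbb E\|P_t-P_{t+1}\|_{\mathrm{TV}}.
$$

The last distance is at most $\xi/X_{t+1}(\mathcal Y)$, which has mean $1/t$ by exchangeability of the weights. Sum over $t$ and apply Lemma 7.

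**Part (ii).** We first show that, for $\lambda\in(0,1]$,

$$
\#\{t:k_t(\lambda)>\varepsilon\}\le2\lambda^{-2}\dim_{\mathcal F}(\varepsilon). \tag{2}
$$

Place these rounds, in order, into $\lceil\lambda^{-2}\rceil$ lists as follows. At such a round, pick $f\in\mathcal F$ with $f(y_t)>\varepsilon+\lambda|f|_t$. The function $g=\varepsilon f/(\varepsilon+\lambda|f|_t)$ lies in $\mathcal F$ and satisfies $g(y_t)>\varepsilon$ and $|g|_t^2\le\varepsilon^2/\lambda^2$. The sum of $g^2$ over the outcomes in some list is thus at most $\varepsilon^2$. Append $y_t$ to that list. Every list remains $\varepsilon$-eluding, which proves (2).

We may assume $T\ge K$, since otherwise the trivial bound $2T$ suffices. We may also assume $\kappa>1$, replacing any $\kappa\le1$ by $3/2$. Integrating (2) over $\varepsilon$ gives

$$
A(\lambda)\le\int_0^\infty\min\{T,\,2K\lambda^{-2}\varepsilon^{-\kappa}\}\,d\varepsilon
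=\frac{\kappa}{\kappa-1}\,T\Big(\frac{2K}{T\lambda^2}\Big)^{1/\kappa}.
$$

For $\varepsilon<1/T$ the minimum equals $T$, so the hypothesis is not needed in that range.

Set $\lambda_j=2^{j-J}$ for $1\le j\le J$, with $J$ chosen so that $\sqrt{K/T}\le\lambda_1<2\sqrt{K/T}$. Using $A(0)\le T$ when $j=1$, we obtain

$$
\lambda_jA(\lambda_{j-1})=O_\kappa\big(\sqrt{KT}\,2^{j(1-2/\kappa)}\big)\qquad(1\le j\le J).
$$

Moreover, $A(\lambda_J)\le\lambda_JA(\lambda_{J-1})$ because $\lambda_J=1$. Substitute these bounds into Lemma 8. If $\kappa<2$, the sum is dominated by its first term. If $\kappa>2$, it is dominated by its last term, where $2^J=\Theta(\sqrt{T/K})$. If $\kappa=2$, it has $J=O(\log 2T)$ equal terms. These are the three claimed rates. ∎

## 5 Analysis of the stability term

The key estimate bounds $D_t(v)$ by a *product* of two quantities. One is the size of $v$ as seen by the agents. The other is the size of the change in the weights that produces $v$.

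**Lemma 9.** *If $v=\sum_{i<N+t}w_i\delta_{u_i}$ with real coefficients $w_i$, then $D_t(v)\le\pi\|v\|_{\mathcal F}\|w\|_2$.*

*Proof.* The weight vector $\boldsymbol\xi$ has density $\psi^2$, where

$$
\psi(x)=\prod_i\phi(x_i),\qquad \phi(x)=\sin(\pi x/2)\,\mathbf 1_{[0,2]}(x).
$$

The function $\phi$ is Lipschitz, with $\int\phi^2=1$, $\int\phi\phi'=0$ and $\int(\phi')^2=\pi^2/4$. Therefore

$$
\|\psi(\cdot-w)-\psi\|_{L^2}\le\|w\cdot\nabla\psi\|_{L^2}=\frac\pi2\|w\|_2 .
$$

By Cauchy–Schwarz, the densities of $\boldsymbol\xi$ and $\boldsymbol\xi+w$ are within $\pi\|w\|_2$ of each other in $L^1$.

Since $D_t(-v)\ge0$,

$$
D_t(v)\le D_t(v)+D_t(-v)=\mathbb E\big[2H(X_t)-H(X_t+v)-H(X_t-v)\big].
$$

The right side equals $\mathbb E[\Phi(\boldsymbol\xi)-\Phi(\boldsymbol\xi+w)]$, where

$$
\Phi(x)=H\Big(\sum_ix_i\delta_{u_i}\Big)-H\Big(\sum_ix_i\delta_{u_i}-v\Big).
$$

As $|\Phi|\le\|v\|_{\mathcal F}$ everywhere, the lemma follows. ∎

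The measures $X_t\pm v$ may have negative entries. They occur only in the analysis, as arguments of $H$, which is defined on all signed measures.

*Proof of Lemma 8.* Fix $t$. The minimax theorem gives

$$
\min_{\|w\|_2\le\lambda}\Big\|\delta_{y_t}-\sum_iw_i\delta_{u_i}\Big\|_{\mathcal F}
=\sup_{f\in\mathcal F}\ \min_{\|w\|_2\le\lambda}\Big(f(y_t)-\sum_iw_if(u_i)\Big)=k_t(\lambda).
$$

Let $w^j$ be a minimizer for $\lambda_j$, and put $x^j=\sum_iw^j_i\delta_{u_i}$. In particular, $x^0=0$. The increments $v^j=x^j-x^{j-1}$ satisfy

$$
\|v^j\|_{\mathcal F}\le2k_t(\lambda_{j-1}),\qquad\|w^j-w^{j-1}\|_2\le2\lambda_j .
$$

Let $\rho_1,\dots,\rho_J>0$ sum to one. Then

$$
\begin{aligned}
\mathbb E\,D_t(\xi\delta_{y_t})
&\le\tfrac12D_t(2\delta_{y_t})
&&\text{(convexity, $0\le\xi\le2$, $\mathbb E\xi=1$)}\\
&\le2k_t(\lambda_J)+\tfrac12D_t(2x^J)
&&\text{($D_t$ is $2$-Lipschitz)}\\
&\le2k_t(\lambda_J)+\tfrac12\sum_j\rho_jD_t(2v^j/\rho_j)
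&&\text{(convexity)}\\
&\le2k_t(\lambda_J)+8\pi\sum_j\frac{\lambda_jk_t(\lambda_{j-1})}{\rho_j}
&&\text{(Lemma 9).}
\end{aligned}
$$

Sum over $t$, and use the identity $\inf_\rho\sum_jc_j/\rho_j=(\sum_j\sqrt{c_j})^2$ for $c_j\ge0$. ∎

## 6 Discussion and future work

**The exact exponent for every class.** Theorem 4 decides whether a polynomial rate exists, but it does not determine the exponent in general. If $\theta\in(0,1)$ is the supremum of the exponents in (b), then the supremum of the exponents $a$ in (a) lies between $\theta^2/(2+\theta^2)$ and $\theta/(1-\theta)$. We do not know what finer invariant determines it. The logarithmic factors in Theorem 6 also remain open.

**Signed forecasts.** By Theorem 2, allowing negative probabilities changes which classes are tractable. A characterization for signed forecasts would describe the full cost of staying in the simplex.

## Appendix A: Sobolev classes (Proof of Theorem 6)

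Constants in this appendix depend only on $s,p,d$.

**Step 1: Upper bound.** We use the standard local approximation estimate (Brenner and Scott, 2008, Section 4.3). If $s>d/p$, then on every cube of side $h$ in $\mathcal Y$, each $f\in\mathcal F$ is uniformly within $C_1h^\alpha$ of a polynomial of degree less than $s$.

Fix $\varepsilon\in(0,1]$ and let $n=\lceil C_2\log(2/\varepsilon)\rceil$, with $C_2$ chosen below. Partition $\mathcal Y$ into cubes of side $h$, where $1/h$ is the least positive integer for which $C_1h^\alpha\le\varepsilon/(2\sqrt n)$.

Suppose that one cube contains $n$ points $y_1,\dots,y_n$ of an $\varepsilon$-eluding sequence, listed in order. Rescale this cube to $[0,1]^d$, and let $\phi_i\in\mathbb R^q$ be the vector of monomials of degree less than $s$ at $y_i$. Let $c_i$ be the coefficient vector of the polynomial approximating the witness $f_i$. This polynomial is bounded by $2$ on the cube, so $\|c_i\|_2=O(1)$. Also $\|\phi_i\|_2^2\le q$, and

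$$
c_i^\top\phi_i\ge\frac\varepsilon2,\qquad\sum_{j<i}(c_i^\top\phi_j)^2\le\frac94\varepsilon^2 .
$$

Let $V_i=\varepsilon^2I+\sum_{j<i}\phi_j\phi_j^\top$. Then $c_i^\top V_ic_i=O(\varepsilon^2)$, and Cauchy–Schwarz gives $\phi_i^\top V_i^{-1}\phi_i\ge c$ for a constant $c>0$ that does not depend on $C_2$. Consequently,

$$
(1+c)^n\le\frac{\det V_{n+1}}{\det V_1}\le\Big(1+\frac{qn}{\varepsilon^2}\Big)^q .
$$

This is false when $C_2$ is large enough. Hence

$$
\dim_{\mathcal F}(\varepsilon)\le nh^{-d}=O\Big(\varepsilon^{-d/\alpha}\log^{1+d/(2\alpha)}(2/\varepsilon)\Big).
$$

If $\alpha>d/2$, apply Theorem 5(ii) with any $\kappa\in(d/\alpha,2)$ and $K=O(1)$. Otherwise, apply it with $\kappa=d/\alpha$ and $K$ polylogarithmic in $T$.

**Step 2: Lower bound.** There are $f\in\mathcal F$ and points $y,y'$ with $f(y)=-f(y')>0$. Give the agent the actions $\pm f$, and draw the outcomes independently and uniformly from $\{y,y'\}$. The agent's expected loss is zero, while that of the best action in hindsight is $-\Omega(\sqrt T)$. Thus $U_T(\mathcal F)=\Omega(\sqrt T)$.

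Next, fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one at its center. Given a cube $Q\subseteq\mathcal Y$ of side $\tau$, divide it into $m^d$ cubes of side $h=\tau/m$, where $m=\lceil(128L^2T)^{1/d}\rceil$. Choose one of these cubes uniformly. Let $x$ be its lower corner and $z$ its center, and put

$$
g(y)=\varepsilon\,\chi\big((y-x)/h\big),\qquad\varepsilon=c'h^\alpha .
$$

A derivative of $g$ of order $j\le s$ has $L^p$ norm $O(c'h^{\alpha-j+d/p})=O(c')$. So $g\in\mathcal F$ when $c'$ is a small constant. Moreover, $g(z)=\varepsilon$, and $\mathbb E|g(y)|\le\varepsilon/m^d$ for every $y$. Proposition 3 gives an agent with regret

$$
\Omega\big(\tau^\alpha\,T^{1-\alpha/d}\,L^{-2-2\alpha/d}\big). \tag{3}
$$

Taking $Q=\mathcal Y$ completes the proof of the rates. For later use, note that in this construction all outcomes lie in the interior of $Q$, and every action is constant outside that interior.

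**Step 3: Known losses.** Let $p=2$. Then $\mathcal F$ is bounded in the Hilbert space $W^{s,2}$, on which point evaluations are uniformly bounded linear functionals. Given $\ell$, run projected online gradient descent (Zinkevich, 2003) on the closed convex hull of $\{\ell_P\}$. It has regret $O(\sqrt T)$. Approximate each iterate uniformly within $1/T$ by a finite convex combination of functions $\ell_P$, and sample the forecast from that combination. This adds at most one to the expected regret.

**Step 4: A single hard loss.** Fix a forecaster, which may depend on the horizon. For $k\ge1$, let $Q_k=[2^{-k},2^{1-k}]^d$ and $T_k=2^{k^2}$. Step 2, applied to $Q_k$ and $T_k$, gives a loss $\ell^k$ and an outcome sequence satisfying (3).

Put $\ell=\sum_k2^{-k}\ell^k$. For each forecast, this series converges uniformly and in $W^{s,2}$, so $\ell\in\mathcal L(\mathcal F)$. The empirical distribution is an optimal comparator for every $\ell^k$, and hence

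$$
\mathrm{Reg}_\ell=\sum_k2^{-k}\,\mathrm{Reg}_{\ell^k}.
$$

Consider the $k$-th outcome sequence. For $i\ne k$, each action of $\ell^i$ has the same loss in every round, so $\mathrm{Reg}_{\ell^i}\ge0$. By (3),

$$
\mathrm{Reg}_\ell\ge2^{-k}\,\mathrm{Reg}_{\ell^k}\ge T_k^{\,1-\alpha/d-o(1)}=T_k^{\,3/2-s/d-o(1)}. \qquad∎
$$
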